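# Convergence of Kernel Identification for IIR Nonlinear Systems by Counting Visits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Bai, Tempo, and Liu for kernel identification of infinite impulse response (IIR) nonlinear systems. The system has order $n$, is locally Lipschitz and exponentially input-to-output stable, and is driven by bounded iid input and noise. The estimate converges in probability under the original bandwidth conditions $r\to0$ and $Nr^{2n}\to\infty$. This holds at each point where the regressor density is continuous and nonzero, and more generally wherever the density is locally bounded and its averages over the kernel window stay away from zero. The only dependence estimate needed is a variance bound for the number of visits to a box. No conditional densities are used.**

***Index Terms*—Coupling, kernel method, nonlinear system identification, nonparametric estimation.**

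## I. Introduction

When the structure of a nonlinear system is unknown, a natural way to identify it is to average the outputs recorded near each operating point. This is the kernel method. For a static system with independent data, its analysis is elementary. For an IIR system, past outputs enter the regressor, and the dependence among the samples has to be controlled.

Earlier work does this in two ways. The first relies on probabilistic properties of the data. Zhao, Chen, and Zheng [8] use ergodicity of the associated Markov chain to prove almost sure convergence of a recursive estimate. Ango Nze, Bühlmann, and Doukhan [2] study kernel regression under weak dependence conditions. The second way starts from the stability of the system. Bai, Tempo, and Liu [3] obtain convergence in probability from exponential input-to-output stability, with the same bandwidth conditions as for independent data. Their proof compares conditional and stationary densities of the regressor. It then finds the limits of the numerator and the denominator of the estimate separately, by expanding second moments into signal, noise, and cross terms.

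In this paper, we prove the theorem of [3] without finding either limit. The estimate is a weighted average, so the signal error is small on every sample path. The noise terms are uncorrelated. It remains to bound the denominator from below, and for this it is enough to count the regressors that fall in one small box. Stability controls the count directly, because two nearby regressors can lie on opposite sides of the boundary of the box only if both are close to that boundary.

The ingredients have precedents. Delattre and Gaïffas [6] reduce kernel regression with martingale noise to an occupation time, which they then control under $\beta$-mixing. Replacing the past by an independent copy is a standard device for iterated random functions; see, e.g., [7]. Closest to our lemma is the work of Dedecker and Prieur [4], [5], who use such couplings to control the conditional probabilities of half-lines and quadrants, with applications to density estimation. Our contribution is to combine these ideas into a complete elementary proof of the theorem of [3]. The proof needs no mixing inequality, no joint density of two regressors, no Lipschitz or bounded variation condition on the kernel, and no bandwidth-dependent splitting of the time lags. It invokes no result from the references.

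Section II gives the assumptions and the one lemma required. The theorem is proved in Section III. Section IV presents a system that satisfies the assumptions but has no conditional densities. Section V examines the role of the hypotheses, and Section VI concludes.

## II. Preliminaries

The system to be identified is

$$y(k)=f(\phi(k))+v(k), \tag{1}$$

where $f$ is unknown, the order $n$ is known, and the regressor is

$$\phi(k)=(y(k-1),\ldots,y(k-n),u(k-1),\ldots,u(k-n))\in\mathbb R^d,\qquad d=2n.$$

The input $u(\cdot)$ and the noise $v(\cdot)$ are bounded iid sequences, independent of each other. The noise has mean zero and variance $\sigma_v^2$. We fix a point $x\in\mathbb R^d$ at which $f$ is to be estimated.

Distances are measured in the maximum norm, and a *box* is a product of $d$ compact intervals of positive length. The kernel $K\ge0$ is bounded, vanishes outside a box $D$, and is continuous and positive in the interior of $D$. The kernels of [3] have these properties, with $D$ the product of the output and input ranges. Their symmetry and normalization will not be needed.

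*Assumption II.1:*

1) The system is exponentially input-to-output stable. That is, there are constants $0<\lambda<1$ and $\gamma$ such that every solution with initial time $k_0$ obeys
$$|y(k)|\le M_1\lambda^{k-k_0}+\gamma,\qquad k>k_0, \tag{2}$$
and any two solutions that share the inputs $u(i)$, $i>k_0-n$, and the noise values $v(i)$, $i>k_0$, obey
$$|y(k)-y'(k)|\le M_2\lambda^{k-k_0},\qquad k>k_0. \tag{3}$$
Here $M_1$ and $M_2$ depend only on the outputs at times $k_0-n+1,\ldots,k_0$, and are bounded when these outputs are bounded.

2) The function $f$ is locally Lipschitz.

3) In the steady state, $\phi(k)$ has a density $q$ that is bounded near $x$.

As in [3], we work in the steady state, with the initial time at $-\infty$. To be precise, start (1) from zero at time $k_0$ and let $k_0\to-\infty$. These solutions are uniformly bounded by (2), so at each time they form a Cauchy sequence by (3). Their limit is bounded and solves (1), since $f$ is continuous. Thus $\phi(k)$ is a fixed measurable function of the pairs $(u(k-i),v(k-i))$, $i\ge1$. In particular, $\phi(\cdot)$ is stationary.

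We say that $q$ is *nonzero at $x$* if, for some $c>0$ and all sufficiently small $r>0$,

$$\operatorname{Prob}\{\phi(k)\in x-rD\}=\int_{x-rD}q(z)\,dz\ \ge\ cr^d. \tag{4}$$

Two remarks relate these hypotheses to those of [3].

1) Parts 1 and 2 of the assumption are as in [3], and part 3 is weaker. In [3], $q$ is locally Lipschitz in the output variables with a bounded Lipschitz constant. Since $q$ vanishes outside the bounded output range, it is then at most that constant times the length of the range, almost everywhere.

2) If $q$ is continuous at $x$ and $q(x)\ne0$, then $q(x)/2\le q\le2q(x)$ near $x$, so both part 3 and (4) hold. The hypothesis is written in [3] simply as $q(x)\neq0$, and continuity enters the proof there through the expansion $q(x-rz)=q(x)+O(r)$. Some such interpretation is unavoidable, because a density can be changed on a null set. Condition (4) also holds at every Lebesgue point with $q(x)\ne0$. Section V shows that the conclusion fails without (4), so this interpretation loses nothing.

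Below, $C$ denotes a finite constant whose value may change from line to line. It may depend on the system, the input and noise distributions, $K$, and $x$, but on nothing else.

*Lemma II.1:* Under Assumption II.1 and in the steady state, there is $\rho>0$ with the following property. Let $B$ be any box contained in $\{z:\|z-x\|\le\rho\}$, and put

$$p=\operatorname{Prob}\{\phi(0)\in B\},\qquad T=\#\{1\le j\le N:\phi(j)\in B\}.$$

Then $\operatorname{Var}T\le CNp$.

*Proof:* Choose $\rho$ so that $q$ is bounded on $\{z:\|z-x\|\le2\rho\}$. We first note that

$$\operatorname{Prob}\{\operatorname{dist}(\phi(0),\partial B)\le\delta\}\le C\delta\qquad\text{for all }\delta>0. \tag{5}$$

For $\delta\le\rho$, the points within $\delta$ of the boundary $\partial B$ are covered by $2d$ slabs, each of volume at most $2\delta(4\rho)^{d-1}$, on which the bound for $q$ applies. For $\delta>\rho$, the probability is at most $1\le\delta/\rho$.

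Now replace the input and noise at all negative times by independent copies, and keep them unchanged from time $0$ on. Let $y'$ and $\phi'$ be the resulting steady-state output and regressor. Then $\phi'(m)$ has density $q$ and is independent of $\phi(0)$. Moreover,

$$\|\phi(m)-\phi'(m)\|\le C\lambda^m,\qquad m\ge1. \tag{6}$$

This follows from (3) with $k_0=n-1$ when $m\ge2n$, and from boundedness when $m<2n$.

Let $I_m$ and $I'_m$ be the indicators of $\phi(m)\in B$ and $\phi'(m)\in B$. If they differ, the segment from $\phi(m)$ to $\phi'(m)$ meets $\partial B$. Using (6), independence, and (5), we obtain for $m\ge1$

$$\begin{aligned}
\operatorname{Cov}(I_0,I_m)&=\mathbf E\,[I_0(I_m-I'_m)]\\
&\le\operatorname{Prob}\{\phi(0)\in B,\ \operatorname{dist}(\phi'(m),\partial B)\le C\lambda^m\}\\
&\le Cp\lambda^m.
\end{aligned}$$

By stationarity, $\operatorname{Var}T\le Np+2N\sum_{m\ge1}Cp\lambda^m\le CNp$. □

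## III. The Kernel Estimate and Its Convergence

For a bandwidth $r>0$, define the weights, their sum, and the kernel estimate by

$$K_j=K\!\left(\frac{x-\phi(j)}{r}\right),\qquad S=\sum_{j=1}^NK_j,\qquad \hat f_N(x)=\frac1S\sum_{j=1}^NK_j\,y(j).$$

When $S=0$, the estimate is undefined and we count its error as infinite.

*Theorem III.1:* Let the system (1) satisfy Assumption II.1 and be in the steady state. Suppose that $q$ is nonzero at $x$ in the sense of (4), as is the case when $q$ is continuous at $x$ and $q(x)\ne0$. If $r\to0$ and $Nr^{2n}\to\infty$ as $N\to\infty$, then

$$\hat f_N(x)\to f(x)\qquad\text{in probability}.$$

More precisely, for all sufficiently small $r$, all $N\ge1$, and all $0<\varepsilon\le1$,

$$\operatorname{Prob}\{|\hat f_N(x)-f(x)|>Cr+\varepsilon\}\le\frac{C}{\varepsilon^2Nr^{2n}}. \tag{7}$$

*Proof:* The weight $K_j$ vanishes unless $\phi(j)\in x-rD$, in which case $|f(\phi(j))-f(x)|\le Cr$. Hence, whenever $S>0$,

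$$|\hat f_N(x)-f(x)|\le Cr+\frac{|V|}{S},\qquad V=\sum_{j=1}^NK_jv(j). \tag{8}$$

For $i<j$, the zero-mean variable $v(j)$ is independent of $K_iv(i)K_j$, so the terms of $V$ are orthogonal. Since $K$ is bounded and $q$ is bounded near $x$,

$$\mathbf EV^2=N\sigma_v^2\,\mathbf EK_1^2\le CNr^d. \tag{9}$$

To bound $S$ from below, fix a box $D_0$ in the interior of $D$, and let $p$ and $T$ be as in Lemma II.1 for $B=x-rD_0$. By (4),

$$p\ge cr^d-Cr^d\operatorname{vol}(D\setminus D_0)\ge cr^d/2,$$

provided $D_0$ is chosen close enough to $D$. By compactness, $K\ge\kappa$ on $D_0$ for some $\kappa>0$, and so $S\ge\kappa T$. Put $s=\kappa cNr^d/4$. Since $\mathbf ET=Np$, Chebyshev's inequality, together with the lemma and (9), gives

$$\operatorname{Prob}\{S<s\}\le\operatorname{Prob}\{T<Np/2\}\le\frac{4\operatorname{Var}T}{(Np)^2}\le\frac{C}{Nr^d}$$

and

$$\operatorname{Prob}\{|V|>\varepsilon s\}\le\frac{\mathbf EV^2}{\varepsilon^2s^2}\le\frac{C}{\varepsilon^2Nr^d}.$$

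Outside these two events, $S>0$ and $|V|/S\le\varepsilon$. Thus (8) yields (7), and convergence in probability follows. □

## IV. An Example

Avoiding conditional densities does more than shorten the argument. The following system shows that they need not exist under the hypotheses of [3]. It is a variant of the autoregressions with two-valued noise that are familiar from the study of mixing [1], and it uses a classical splitting of Bernoulli sums.

*Example 1:* Let $a=1/\sqrt2$ and

$$y(k)=a\,y(k-1)+\max\{u(k-1),0\}+v(k),$$

where $u(k)$ is uniform on $[-1,1]$ and $v(k)=\pm1$ with equal probabilities. The function $f$ is Lipschitz, and (2) and (3) hold with $\lambda=a$. In the steady state,

$$y(k)=\sum_{i\ge0}2^{-i}v(k-2i)+a\sum_{i\ge0}2^{-i}v(k-2i-1)+\sum_{i\ge0}a^i\max\{u(k-1-i),0\}.$$

The three terms are independent, and the first two are uniform on $[-2,2]$ and $[-2a,2a]$. The sum of those two has a trapezoidal density, so $y(k)$ has a Lipschitz density $g$. Since $y(k-1)$ and $u(k-1)$ are independent, $q(y,u)=g(y)/2$ for $|u|\le1$. The hypotheses of [3] therefore hold, and Theorem III.1 applies wherever $g(y)>0$ and $|u|<1$.

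Now condition on $\phi(0)$ and let $m\ge2$. With probability $2^{-(m-1)}$, all of $u(0),\ldots,u(m-2)$ are negative. On this event, $y(m-1)$ takes at most $2^m$ values. Hence $\phi(m)$ has no conditional density given $\phi(0)$, however large $m$ is. The comparison of densities in [3, Lemma II.2] is thus unavailable for this system, while the proof above applies unchanged.

## V. Discussion

We comment on four aspects of the theorem.

- *Condition (4) is necessary.* If it fails, there are $1\ge r_i\downarrow0$ with $\operatorname{Prob}\{\phi(0)\in x-r_iD\}\le r_i^d/i^2$. Put $N_i=\lceil i\,r_i^{-d}\rceil$, and use the bandwidth $r_i$ for $N_i\le N<N_{i+1}$. Then $r\to0$ and $Nr^d\to\infty$. At $N=N_i$, however, the union bound gives $\operatorname{Prob}\{S>0\}\le2/i$. Along this subsequence, the estimate is undefined with probability tending to one.

- *The steady state is not essential.* Let $\phi^*$ be the regressor of a solution started at time $0$ from fixed initial outputs, with the same input and noise as $\phi$. By (3), $\|\phi^*(j)-\phi(j)\|\le C\lambda^j$, where $C$ now also depends on the initial outputs. Summing (5) over $j$ shows that the two visit counts satisfy $\mathbf E|T^*-T|\le C$ for every box in the lemma. For $B=x-rD$, this gives (9) with $C(Nr^d+1)$ on the right. For $B=x-rD_0$, Markov's inequality and the bound for $T$ give $\operatorname{Prob}\{T^*<Np/4\}\le C/(Np)$. The proof then goes through with $s$ halved, since (7) is trivial for $Nr^d\le1$.

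- *Exponential forgetting is not essential.* The factor $\lambda^{k-k_0}$ in (3) may be replaced by any nonincreasing summable sequence $\delta_{k-k_0}$. The steady state is constructed as before. The covariances in the lemma are at most $Cp\,\delta_{m-2n+1}$ for $m\ge2n$ and at most $p$ otherwise, so the lemma and the theorem remain true.

- *The proof gives a rate.* By (7), the error is of order $r+(Nr^{2n})^{-1/2}$ in probability. The choice $r=N^{-1/(2n+2)}$ balances the two terms and gives an error of order $N^{-1/(2n+2)}$.

## VI. Concluding Remarks

The convergence theorem of [3] follows from one coupling and two applications of Chebyshev's inequality. Stability and a locally bounded density make the variance of the number of visits to a small box at most a constant times its mean. Once this is known, the kernel estimate for an IIR system can be analyzed just as for independent data.
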